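\documentclass[]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{Large Populations in Bounded Confidence Opinion Dynamics:\\ a Sharp Uniqueness Threshold and a Fair Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the continuous-time Hegselmann--Krause model on the line as the number $N$ of agents tends to infinity. Given a concave modulus $\omega$, consider the compactly supported initial distributions that give mass $O(\omega(r))$ to intervals of length $r$. We prove that all of them have a unique evolution, which is the limit of finite populations, if and only if $\int_0^1 dr/\omega(r)=\infty$. When the integral is finite, we construct a density in this class for which $N$ independently sampled agents reach consensus with probability tending to $1/2$, and split into two clusters with probability tending to $1/2$. Both outcomes are approached at a rate independent of $N$, and the law of large numbers fails at every positive time. For suitable $\omega$, the density lies in $L^p$ for every finite $p$.
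\end{abstract}

\section{Introduction and Preliminaries}

Bounded confidence models explain lasting disagreement by a single rule: people listen only to those whose opinions are near their own. In the model of Hegselmann and Krause~\cite{HK}, ``near'' refers to a sharp threshold, so the continuous-time version~\cite{BHT} is a discontinuous differential equation. Ceragioli and Frasca~\cite{CF} studied its Krasovskii solutions, which may branch and may slide along the threshold. For a fixed number of agents, branching is confined to a null set of initial conditions~\cite{PR}, and it is tempting to regard it as a technicality. This work asks whether it remains one when the population is large.

\subsection*{Problem Statement and Contribution}

The real opinions of $N$ agents evolve by
\be\label{eq:N}
\dot x_i=\frac1N\sum_{j=1}^N\varphi(x_j-x_i),\qquad
\varphi(z)=\begin{cases}z&\text{if }|z|<1,\\ 0&\text{if }|z|\ge1.\end{cases}
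\ee
This is the model of~\cite{BHT,CF}, with time rescaled by $N$. As $N\to\infty$, one expects the empirical distribution $\mu^N_t=\frac1N\sum_i\delta_{x_i(t)}$ to follow the continuum model
\be\label{eq:cont}
\partial_t\mu_t+\partial_x(v_t\mu_t)=0,\qquad v_t(x)=\int\varphi(y-x)\,d\mu_t(y).
\ee
We ask when the initial distribution determines the evolution of a large population. Two atoms at distance $1$ are an obvious obstruction. If instead the opinions are sampled from a density, then~\eqref{eq:N} almost surely has a unique solution, no atom forms in~\eqref{eq:cont} in finite time, and $v$ is continuous. We show that the evolution can nevertheless be undetermined, and we find how much concentration this requires.

Our main result is Theorem~\ref{th:coin}. Let $\omega$ be any concave modulus with $\int_0^1dr/\omega(r)<\infty$. We construct a compactly supported density, giving mass $O(\omega(r))$ to intervals of length $r$, for which a large independent sample in effect tosses a fair coin. It reaches consensus with probability tending to $1/2$ and two clusters with probability tending to $1/2$. The two scenarios differ macroscopically at every positive time, and they yield two solutions of~\eqref{eq:cont} with the same initial density. This density is specially designed, but it is unbounded only near two points, where growth like $\log^q(1/r)$ with any $q>1$ suffices.

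Theorem~\ref{th:unique} shows that neither the strength nor the number of the singularities can be reduced. If $\int_0^1dr/\omega(r)=\infty$, then a compactly supported solution is unique, and is the limit of all Krasovskii solutions of~\eqref{eq:N} with converging initial data, as long as the bound $O(\omega(r))$ does not fail at two points at distance exactly $1$. This holds for all time if the bound initially fails at no more than one point, which may be an atom.

\subsection*{Related Works}

For finite populations, Blondel, Hendrickx and Tsitsiklis~\cite{BHT} proved that almost every initial condition has a unique Carath\'eodory solution. Completeness and convergence of all Krasovskii solutions are due to~\cite{CF}, and their almost everywhere uniqueness to Piccoli and Rossi~\cite{PR}; see also~\cite{CFPR}.

For the continuum model, uniqueness and approximation by finite populations are proved in~\cite{BHT} for densities bounded above and below on an interval. More generally, bounded solutions of nonlocal continuity equations are unique when the kernel has bounded variation~\cite{CDKP,CCS}. The results of~\cite{CCS} for unbounded densities require a Sobolev kernel, which excludes $\varphi$. That paper also shows, for another kernel, that different regularizations select different continuations after a solution has collapsed to an atom. Carrillo, Choi, Hauray and Salem~\cite{CCHS} proved mean-field limits, again for bounded densities, for second-order models with sharp interaction regions. We know of no earlier example of non-uniqueness for~\eqref{eq:cont}, or of failure of its mean-field limit, with an absolutely continuous initial distribution.

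Several of our tools have a history. Osgood's condition was used for unbounded data by Yudovich~\cite{Y}, and it has been applied to nonlocal continuity equations~\cite{IS}. Theorem~\ref{th:unique} without singular points is a result of this type. To allow singular points, we add the backward stability of one-sided Lipschitz flows, for which see~\cite{BJM}. Sharpness of Osgood's condition has recently been studied for linear transport~\cite{CK,LLT}, where one designs the velocity field. Here the equation is fixed and only the initial density can be chosen. Finally, the random selection between two solutions recalls the zero-noise limit of Peano's example studied by Bafico and Baldi~\cite{BB}, with the sampling error in the role of the noise.

\subsection*{Notation and Preliminaries}

\subsubsection*{Moduli and singular points}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and only there. Thus $\omega(kr)\le k\omega(r)$ for $k\ge1$, and $r=O(\omega(r))$ on bounded sets. We call $\omega$ \emph{Osgood} if $\int_0^1dr/\omega(r)=\infty$. In this case Osgood's lemma applies: a bounded function $\eta\ge0$ with $\eta(t)\le\eta_0+C\int_0^t\omega(\eta)$ vanishes if $\eta_0=0$, and on a fixed interval it is uniformly small if $\eta_0$ is small.

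A measure $\nu$ is \emph{$\omega$-bounded} if there is $C$ such that $\nu(J)\le C\omega(|J|)$ for all bounded intervals $J$. A point is \emph{$\omega$-singular} for $\nu$ if it has no neighborhood on which $\nu$ is $\omega$-bounded. These points form a closed set $\Sigma_\omega(\nu)$, which contains all atoms. If $\nu$ has compact support, its restriction to the complement of any open neighborhood of $\Sigma_\omega(\nu)$ is $\omega$-bounded.

\subsubsection*{Solutions}

We use the following facts from~\cite[Section~2.1]{CF}. Krasovskii solutions of~\eqref{eq:N} exist on $[0,\infty)$ for every initial condition, and they satisfy almost everywhere
\be\label{eq:kras}
\dot x_i=\frac1N\sum_j s_{ij}(t)(x_j-x_i),\qquad s_{ij}=s_{ji}\in[0,1],
\ee
with $s_{ij}=1$ if $|x_i-x_j|<1$ and $s_{ij}=0$ if $|x_i-x_j|>1$. They preserve the average and strict inequalities between opinions, and the convex hull of the opinions never grows.

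To extend this notion to distributions, let $\varphi^+(z)=z\mathbf 1_{(-1,1]}(z)$ and $\varphi^-(z)=z\mathbf 1_{[-1,1)}(z)$ be the upper and lower semicontinuous envelopes of $\varphi$.

\begin{definition}[Continuum solution]
Let $\Pi$ be a probability measure on the $1$-Lipschitz paths $\gamma:[0,\infty)\to\R$, let $\mu_t$ be the law of $\gamma(t)$, and set $v_t^\pm(x)=\int\varphi^\pm(y-x)\,d\mu_t(y)$. A path is a \emph{trajectory} of $\Pi$ if
$$v_t^-(\gamma(t))\le\dot\gamma(t)\le v_t^+(\gamma(t))\quad\text{for almost every }t.$$
If $\Pi$-almost every path is a trajectory, we call $\Pi$, and also $(\mu_t)$, a \emph{solution} of~\eqref{eq:cont}. Uniqueness always refers to $(\mu_t)$.
\end{definition}

By~\eqref{eq:kras}, the empirical distribution of a Krasovskii solution of~\eqref{eq:N} is a solution in this sense. So is every weakly continuous distributional solution of~\eqref{eq:cont} with values in probability measures: by the superposition principle~\cite[Theorem~8.2.1]{AGS}, it is the family of marginals of a measure on integral curves of $v$.

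\section{Analysis and Results}

We begin with some properties shared by all solutions. We then prove the uniqueness theorem, state the non-uniqueness theorem, and combine the two into a necessary and sufficient condition.

\subsection{Basic Properties}

Both jumps of $\varphi$ are downward, so $\varphi(z)-z$ is nonincreasing. More precisely,
\be\label{eq:onesided}
\varphi^+(z')-\varphi^-(z)\le z'-z\qquad\text{whenever }z<z'.
\ee

\begin{proposition}[Basic properties]\label{prop:basic}
Solutions of~\eqref{eq:cont} have the following properties.
\begin{enumerate}[(i)]
\item {\rm(Compactness and existence).} A sequence of solutions whose initial distributions converge weakly to $\mu_0$ has a subsequence that converges weakly to a solution starting from $\mu_0$. Every probability measure $\mu_0$ admits a solution.
\item {\rm(Order preservation).} Two trajectories of the same solution satisfy $|\gamma(t)-\beta(t)|\ge e^{-t}|\gamma(0)-\beta(0)|$.
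\item {\rm(Non-concentration).} Let $\nu_t$ be the distribution at time $t$ of the paths in a given Borel set. If $\nu_0$ is $\omega$-bounded with constant $C$, then $\nu_t$ is $\omega$-bounded with constant $Ce^t$.
\item {\rm(Regularity).} If $\mu_0$ has a density, then so does each $\mu_t$, the field $v$ is continuous, and every trajectory is a classical solution of $\dot\gamma=v_t(\gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[i)]
\item The sequence is tight by the Arzel\`a--Ascoli theorem. Along a convergent subsequence, represent the solutions by random paths $\gamma^n$ that converge almost surely, locally uniformly, to $\gamma$. Upper semicontinuity of $\varphi^+$ and Fatou's lemma give $\limsup_n v_t^{n,+}(\gamma^n(t))\le v_t^+(\gamma(t))$ for each $t$. Applying Fatou's lemma in time, we get $\gamma(t)-\gamma(s)\le\int_s^tv_u^+(\gamma(u))\,du$. The lower bound is symmetric. For existence, approximate $\mu_0$ by empirical distributions.
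\item While $\gamma>\beta$, inequality~\eqref{eq:onesided} gives $\dot\gamma-\dot\beta\ge-(\gamma-\beta)$.
\item By (ii), the trajectories that lie in $J$ at time $t$ start in an interval of length $e^t|J|$.
\item By (ii), $\gamma(0)$ is a Lipschitz function of $\gamma(t)$. Hence the trajectories that lie in a Lebesgue null set at time $t$ start in a null set. Since no $\mu_t$ has atoms, $v^+=v^-=v$, and $v$ is continuous by dominated convergence.\qedhere
\end{enumerate}
\end{proof}

\subsection{Uniqueness}

A solution of~\eqref{eq:N} can branch only when two agents are at distance $1$. The same is true in the continuum, with singular points in place of agents.

\begin{theorem}[Uniqueness and large-population limit]\label{th:unique}
Let $\omega$ be an Osgood modulus, and let $(\mu_t)$ be a solution of~\eqref{eq:cont} with $\mu_0$ compactly supported. Assume that, for every $t\in[0,\bar t)$, no two points of $\Sigma_\omega(\mu_t)$ are at distance $1$. Then:
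\begin{enumerate}[(i)]
\item every solution starting from $\mu_0$ coincides with $(\mu_t)$ on $[0,\bar t\,]$;
\item for any Krasovskii solutions of~\eqref{eq:N} with $\mu_0^N\to\mu_0$ weakly, we have $\mu_t^N\to\mu_t$ weakly for all $t\in[0,\bar t\,]$.
\end{enumerate}
If $\Sigma_\omega(\mu_0)$ has at most one point, the assumption holds for every $\bar t$.
\end{theorem}

\begin{proof}
Agents near the singular set feel a field with modulus of continuity $O(\omega)$, so we can control their displacement. The other agents may feel a rough field, and for them we control only the distribution function. The proof has four steps, in which $C$ may depend on $\mu_0$ and $\omega$.
\begin{enumerate}[i)]
\item \emph{Agents near the singular set.} Since $\Sigma=\Sigma_\omega(\mu_0)$ is compact, there is $\rho\in(0,1/4]$ with $\big||x-y|-1\big|\ge4\rho$ for all $x,y\in\Sigma$. Let $U$ be the open $\rho$-neighborhood of $\Sigma$. We work on the time interval $[0,\rho]$. Take two solutions $\Pi,\tilde\Pi$ starting from $\mu_0$, and couple their paths in pairs $(\beta,\tilde\beta)$ with $\beta(0)=\tilde\beta(0)$. Let $\delta(t)$ be the essential supremum of $\max_{[0,t]}|\beta-\tilde\beta|$ over the pairs that start in $U$, with $\delta=0$ if $U$ is empty.

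Let $\nu_t,\tilde\nu_t$ be the distributions of the paths that start outside $U$. They are uniformly $\omega$-bounded by Proposition~\ref{prop:basic}(iii). Let $z(t)$ be the uniform distance between their distribution functions, and let $w_t,\tilde w_t$ be the velocity fields that they generate. As $\varphi$ has total variation $4$, integration by parts gives
\be\label{eq:w}
|w_t(x)-\tilde w_t(x)|\le4z(t),\qquad|w_t(x)-w_t(x')|\le C\omega(|x-x'|).
\ee
By the choice of $\rho$, two agents starting in $U$ either stay at distance less than $1$ in both solutions, or stay at distance more than $1$ in both. Their interaction thus differs by at most $2\delta$, and
\be\label{eq:delta}
\delta(t)\le\int_0^t\big(2\delta+C\omega(\delta)+4z\big)\,ds.
\ee

\item \emph{The other agents.} Fix $t$ and put $\eta(t)=e^{2t}\big(\delta(t)+4\int_0^tz\big)$. Let $\gamma$ be any trajectory of $\Pi$, let $\tilde\gamma$ be any trajectory of $\tilde\Pi$, and let $D=\gamma-\tilde\gamma$. At a time $s\le t$ with $D(s)>\delta(t)$, almost every coupled pair starting in $U$ satisfies
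$$0<(\tilde\beta-\tilde\gamma)-(\beta-\gamma)<2D.$$
By~\eqref{eq:onesided}, these pairs contribute at least $-2D\mu_0(U)$ to $\dot D$. By~\eqref{eq:onesided} and~\eqref{eq:w}, the others contribute at least $-D(1-\mu_0(U))-4z$. Hence $\dot D\ge-2D-4z$ as long as $D>\delta(t)$, and therefore
\be\label{eq:compare}
\gamma(0)>\tilde\gamma(0)+\eta(t)\quad\Longrightarrow\quad\gamma(t)>\tilde\gamma(t).
\ee
Given $x$, let $q$ be the infimum of $\tilde\gamma(0)$ over the trajectories with $\tilde\gamma(t)>x$. Then $\tilde\nu_t((-\infty,x])\ge\nu_0((-\infty,q))$, while~\eqref{eq:compare} gives $\nu_t((-\infty,x])\le\nu_0((-\infty,q+\eta(t)])$. Exchanging the two solutions, we conclude that $z(t)\le C\omega(\eta(t))$.

\item \emph{Uniqueness and convergence.} The last bound and~\eqref{eq:delta} give $\eta(t)\le C\int_0^t\omega(\eta)$. So $\eta$, $\delta$ and $z$ vanish, and the two solutions have the same distributions on $[0,\rho]$. Agreement passes to limits in time by weak continuity, and the argument can be restarted at any time before $\bar t$. This proves (i), and (ii) follows from Proposition~\ref{prop:basic}(i).

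\item \emph{At most one singular point.} If $\Sigma$ is empty, it stays empty by Proposition~\ref{prop:basic}(iii). If $\Sigma=\{x_0\}$, take $\rho=1/4$. As in step i), two trajectories of $\Pi$ starting in $U$ satisfy $|\dot\gamma-\dot\beta|\le C\omega(|\gamma-\beta|)$ on $[0,1/4]$. By Osgood's lemma, the trajectories starting within $r$ of $x_0$ occupy, at time $t\le1/4$, a set whose diameter tends to $0$ with $r$. The remaining paths have an $\omega$-bounded distribution, so $\Sigma_\omega(\mu_t)$ lies in the closure of this set for every $r>0$. It therefore has at most one point, and we iterate with time step $1/4$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Non-uniqueness}

We now come to the main result. Below, $\omega'$ is the right derivative of $\omega$.

\begin{theorem}[A fair coin]\label{th:coin}
Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. There are constants $C,c>0$ and a compactly supported probability density $f$, with $f\,dx$ $\omega$-bounded and
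\be\label{eq:f}
f(x)\le C\big(1+\omega'(|x|)+\omega'(|x-1|)\big),
\ee
such that the following holds. Let $x_1(0),\dots,x_N(0)$ be independent with density $f$, and let $N\to\infty$.
\begin{enumerate}[(i)]
\item With probability tending to $1/2$, every Krasovskii solution of~\eqref{eq:N} converges to consensus, and
\be\label{eq:rate}
|x_i(t)-x_i(\infty)|\le Ce^{-ct}\qquad\text{for all }i\text{ and all }t\ge0.
\ee
\item With probability tending to $1/2$, every Krasovskii solution converges to exactly two clusters, and~\eqref{eq:rate} holds. The clusters are more than $7/5$ apart, and each contains more than $2N/5$ agents.
\item There is no $t>0$ for which $\mu_t^N$ converges in probability to a deterministic measure.
\item Equation~\eqref{eq:cont} has two solutions that start from $f\,dx$ and differ at every $t>0$. As $t\to\infty$, one converges to a single atom and the other to two atoms.
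\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:basic}, both solutions in (iv) have $\omega$-bounded densities at all times and move along classical trajectories. So the non-uniqueness does not come from the generality of our definition of solution. We prove the theorem in the Appendix, after explaining its mechanism in Section~\ref{sec:compare}. Together with Theorem~\ref{th:unique}, it gives the announced threshold.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
For a modulus $\omega$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\omega$ is Osgood;
\item every compactly supported, $\omega$-bounded probability measure has a unique solution of~\eqref{eq:cont};
\item for independent samples from any such measure, $\mu_t^N$ converges in probability to a deterministic measure for every $t$.
\end{enumerate}
The conclusions of (b) and (c) hold for every compactly supported probability density with $\int(e^{cf}-1)\,dx<\infty$ for some $c>0$. For each $p\in(0,1)$, both fail for some compactly supported probability density with $\int(e^{f^p}-1)\,dx<\infty$.
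\end{corollary}

\begin{proof}
The equivalence follows from the two theorems and the Glivenko--Cantelli theorem. If $\int(e^{cf}-1)\,dx=M<\infty$, Jensen's inequality gives $\int_Jf\le c^{-1}|J|\log(1+M/|J|)$, and $r\log(1+M/r)$ is an Osgood modulus. For the last claim, take $1<q<1/p$ and $\omega(r)=\int_0^r\log^q(e+1/u)\,du$, and use~\eqref{eq:f}.
\end{proof}

\section{Finite and Infinite Populations}\label{sec:compare}

This section describes how a continuum of agents can branch without atoms, and compares this with the behavior of finitely many agents.

\subsection{Avalanches}

Suppose that two groups face each other across a gap of length exactly $1$. If their foremost agents make contact, they pull each other forward, meet more agents, and speed up. When the mass within depth $r$ of each front is $\omega(r)$, the penetration depth behaves like a solution of $\dot r=\omega(r)$. It can leave $r=0$ exactly when $\omega$ is not Osgood. The following simplified model, which is not used in the proofs, can be solved explicitly.

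\begin{example}[Avalanche]\label{ex:avalanche}
Take two symmetric groups, and label each agent by the mass $u>0$ ahead of it in its group. Let $z(u,t)$ be its signed advance beyond the initial position of the front. Keep only the forces between the groups, and replace their strength, which is close to $1$, by $1$. This gives
$$\partial_tz(u,t)=\big|\{u'>0:\ z(u,t)+z(u',t)>0\}\big|.$$
For $z(u,0)=-u^2/2$, one solution is constant in time. A second one is
$$z(u,t)=\tfrac12(t-u)_+^2-\tfrac12u^2.$$
Indeed, for this function $z(u,t)+z(u',t)>0$ if and only if $u+u'<t$.\qed
\end{example}

In the full model there are further forces, and in general they either separate the fronts or push them into contact. The avalanche matters only if the fronts stay at the threshold to very high accuracy, much as two agents do in the sliding solution of~\cite[Example~1]{CF}. We arrange this with a thin stream of agents that enter the range of one front at exactly the right rate. The gap then opens much more slowly than an avalanche grows. In a sample of size $N$, the fronts acquire a relative velocity of order $N^{-1/2}$, which is asymptotically a centered Gaussian. Its sign is the coin.

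\subsection{Comparison with Finite Populations}

The following list relates our results to the theory for finite $N$ and records their limits.
\begin{itemize}
\item \textbf{Uniqueness.} For each $N$, the sampled system in Theorem~\ref{th:coin} almost surely has a unique Krasovskii solution~\cite{PR}. This property does not pass to the limit, even for a fixed density in every $L^p$, $p<\infty$.
\item \textbf{Regularity.} Finite systems branch only at discontinuities of the vector field. In Theorem~\ref{th:coin}(iv), the velocity field of each solution is continuous.
\item \textbf{Robustness.} The two clusters in Theorem~\ref{th:coin}(ii) have mass ratio close to $10/13$ and distance close to $92/65<1+10/13$. They thus violate the large-population robustness condition of~\cite{BHT,CF}. In the other scenario, a light group bridges them and makes them merge, like the perturbing agent of those papers.
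\item \textbf{Scope.} The density $f$ is finely tuned and its support has gaps. We do not claim that such behavior is typical among unbounded densities. We also do not identify the limit law of $\mu_t^N$ at finite times, and we treat only scalar opinions.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th:coin}}

Throughout, $C$ and $O(\cdot)$ stand for absolute constants, and $\eps>0$ is a sufficiently small absolute constant. We set
$$T=\eps^2,\qquad\kappa=10^{-3}.$$
We shall construct a measure $\lambda$ of total mass $m=23+O(\eps)$, and $f$ will be the density of $\lambda/m$. Each of the $N$ agents is given weight $m/N$ instead of $1/N$, which only rescales time. Two agents are \emph{in contact} if their distance is less than $1$.

\subsection*{The Initial Distribution}

For a large number $K$, let $W=K\omega$ and $V=\min(W,\eps)$. Let $r_A$ and $r_B$ be the smallest numbers with $W(r_A)=5$ and $W(r_B)=\eps$. Since $\omega$ is not Osgood, the equation
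\be\label{eq:h}
\int_0^{h(t)}\frac{dr}{V(\kappa r)}=t
\ee
defines an increasing function $h$, with $h(t)>0$ for $t>0$. We have $\dot h=V(\kappa h)\le\eps$, and $h(t)=o(t)$ as $t\to0$. As $K$ grows, $h(T)$ does not decrease and $r_A\to0$. We fix $K$ so that
\be\label{eq:K}
r_B\le r_A\le\kappa h(T)\le T.
\ee

The population consists of six groups, each with a nominal position and a nominal velocity $u$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|c}
group&initial opinions&mass&position&velocity $u$\\\hline
$A$&$[-r_A,0]$&$5$&$0$&$2$\\
$M_1$&$[\frac25-T,\frac25+T]$&$m_1$&$2/5$&$-2$\\
$B$&$[1,1+r_B]$&$\eps$&$1$&$2$\\
$M_2$&$[\frac32-T,\frac32+T]$&$10$&$3/2$&$3/2$\\
$S$&within $[2,2+16T]$&$\eps$&$2$&$-5$\\
$M_3$&$[2+20T,2+21T]$&$3$&$2$&$-5$
\end{tabular}
\end{center}
Agents outside $S$ are labeled by their initial opinions. The \emph{depth} of $\alpha\in A$ is $d_\alpha=-\alpha$, and that of $\alpha\in B$ is $d_\alpha=\alpha-1$. In each of these two groups, the agents of depth at most $r$ have mass $W(r)$, for $r$ up to the width of the group. The measure $\lambda$ is uniform on each $M_k$, and
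$$m_1=5+\int_{A\cup B}d_\alpha\,d\lambda(\alpha)=5+O(T).$$
The agents of the \emph{stream} $S$ are labeled for now by $\theta\in[0,\eps]$, with Lebesgue measure. Their initial opinions remain to be chosen.

The pairs of groups at nominal distance $1$ are $\{A,B\}$, $\{B,S\}$ and $\{B,M_3\}$. We define a reference motion in which only the second of these pairs interacts. Let $k_{\alpha\beta}(z)=z$ if the nominal positions of $\alpha$ and $\beta$ differ by less than $1$. Let $k_{\alpha\beta}=\varphi$ if one agent is in $B$ and the other in $S$, and $k_{\alpha\beta}=0$ otherwise. Set
$$F_\alpha(X)=\int k_{\alpha\beta}(X_\beta-X_\alpha)\,d\lambda(\beta).$$
The table shows that $F_\alpha(X)=u_\alpha+O(\eps)$ whenever all agents are within $100T$ of their nominal positions. In particular, the stream approaches $B$ at speed about $7$, and the next estimate applies to it.

\begin{lemma}[Crossing]\label{lem:cross}
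Let $Z,\tilde Z$ be positive Lipschitz functions on $[0,t]$ with $\dot Z\le-6$ and $|Z-\tilde Z|\le E$. If $\varphi^-(\tilde Z)\le\tilde\varphi\le\varphi^+(\tilde Z)$, then
$$\int_0^t|\varphi(Z)-\tilde\varphi|\le\big(t+\tfrac13\big)E.$$
\end{lemma}

\begin{proof}
Where $|Z-1|>E$, the integrand is at most $E$. The remaining times have measure at most $E/3$, and there the integrand is at most $1$.
\end{proof}

Given a family of paths $X=(X_\alpha)$, we write $a$ and $b$ for the paths of the two \emph{fronts}, which start at $0$ and $1$, and we put $g=b-a-1$.

\begin{lemma}[Reference motion]\label{lem:ref}
There is a solution of $\dot X_\alpha=F_\alpha(X)$ on $[0,2T]$, with $X_\alpha(0)=\alpha$ outside $S$, such that:
\begin{enumerate}[(a)]
\item $|\dot X_\alpha-u_\alpha|\le1/100$ almost everywhere;
\item if $\alpha,\alpha'$ are in the same group, then $X_\alpha(t)-X_{\alpha'}(t)$ lies between half and twice its initial value;
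\item $\theta\mapsto X_\theta(0)$ is continuous and increasing, and it carries Lebesgue measure to a measure on $[2,2+16T]$ with density at most $1/\eps$;
\item $g>0$ on $(0,2T]$, and $g\le Th$ on $[0,T]$;
\item $X_\theta(2T)\le b(2T)+1-3T$ for $\theta\le\eps/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\X$ be the set of measurable families of Lipschitz paths on $[0,2T]$ that satisfy (a), with $X_\alpha(0)=\alpha$ outside $S$ and $X_\theta(0)\in[2,2+16T]$ on $S$. It is complete for the supremum distance over agents and times. By Lemma~\ref{lem:cross}, and because $B$ and $S$ have mass $\eps$,
\be\label{eq:Flip}
\begin{aligned}
\int_0^{2T}|F_\alpha(X)-F_\alpha(Y)|\,dt&\le C\eps\|X-Y\|_\infty,\\
\int_0^{2T}|F_\alpha(X)-F_{\alpha'}(X)|\,dt&\le C\eps\|X_\alpha-X_{\alpha'}\|_\infty
\end{aligned}
\ee
for $X,Y\in\X$ and $\alpha,\alpha'$ in the same group.

For $X\in\X$ define
\begin{multline*}
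\Lambda(t)=m_1-\int_A(a-X_\alpha)\,d\lambda-\int_{B\cup M_2}(X_\alpha-b)\,d\lambda\\+\int_0^\eps(b+1-X_\theta)_+\,d\theta.
\end{multline*}
This is the mass of the stream that $b$ must see for the fronts to remain at the threshold. Indeed, subtracting the forces on the two fronts, we find that any $X\in\X$ that solves the equations satisfies
\be\label{eq:g}
\dot g=-m_1g+\big|\{\theta:X_\theta<b+1\}\big|-\Lambda.
\ee
The choice of $m_1$ gives $\Lambda(0)=0$. By (a), the contributions to $\dot\Lambda$ are $5\pm0.2$ from $M_2$, at most $0.1$ in absolute value from $A$, and $O(\eps)$ from $B$ and $S$. Hence $4\le\dot\Lambda\le6$. Put
$$\Theta(t)=\Lambda(t)+h(t)+(t-T)_+/\eps.$$
Then $\Theta(0)=0$, $4\le\dot\Theta\le2/\eps$ and $\Theta(2T)\ge\eps$. So the \emph{arrival time} $\tau(\theta)=\Theta^{-1}(\theta)\in[0,2T]$ is defined for all $\theta\in[0,\eps]$. Define $\Phi X$ by
\begin{align*}
(\Phi X)_\alpha(t)&=\alpha+\int_0^tF_\alpha(X)\,ds&&\text{outside }S,\\
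(\Phi X)_\theta(t)&=b(\tau(\theta))+1+\int_{\tau(\theta)}^tF_\theta(X)\,ds&&\text{on }S.
\end{align*}
The family $\Phi X$ satisfies (a), and $(\Phi X)_\theta(0)-2$ lies between $6\tau(\theta)$ and $8\tau(\theta)$. Thus $\Phi$ maps $\X$ into itself.

For $X,Y\in\X$, let $\delta_0$ and $\delta_S$ be their supremum distances outside $S$ and on $S$. Their functions $\Lambda$, and hence their arrival times, differ by at most $C(\delta_0+\eps\delta_S)$. By~\eqref{eq:Flip}, the corresponding distances between $\Phi X$ and $\Phi Y$ satisfy
$$\delta_0'\le C\eps(\delta_0+\delta_S),\qquad\delta_S'\le C(\delta_0+\eps\delta_S).$$
So $\Phi$ contracts the distance $\delta_0+\sqrt\eps\,\delta_S$ by a factor $C\sqrt\eps<1$. Its fixed point $X$ solves the equations and satisfies (a). The second estimate in~\eqref{eq:Flip} gives (b).

The function $X_\theta-b-1$ vanishes at $\tau(\theta)$ and decreases at a rate between $6$ and $8$. For $\theta<\theta'$, the difference $X_{\theta'}-X_\theta$ at time $\tau(\theta)$ therefore lies between $3\eps(\theta'-\theta)$ and $2(\theta'-\theta)$. Together with (b), this gives (c). Since $\Theta(3T/2)\ge\eps/2$, we also get (e).

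Finally, $|\{\theta:X_\theta<b+1\}|=\min(\Theta,\eps)$, so~\eqref{eq:g} becomes
$$\dot g=-m_1g+\min\big(h+(t-T)_+/\eps,\ \eps-\Lambda\big),\qquad g(0)=0.$$
As $\Lambda\le12T$, the last term is positive on $(0,2T]$ and equals $h$ on $[0,T]$. This proves (d).
\end{proof}

We now relabel the stream by its initial opinions, so that $\lambda$ becomes a measure on $\R$. Its density is $K\omega'(d_\alpha)$ on $A\cup B$ and is bounded elsewhere, which gives~\eqref{eq:f}. It is $\omega$-bounded because $W$ is concave.

\subsection*{Sampling}

Let $\alpha_1,\dots,\alpha_N$ be independent with law $\lambda/m$, and set
$$\lambda_N=\frac mN\sum_i\delta_{\alpha_i},\qquad\G\psi=\int\psi\,d(\lambda_N-\lambda),\qquad\Delta=\sup_x|\G\mathbf 1_{(-\infty,x]}|.$$
Let $\psi_{\alpha,t}(\beta)=k_{\alpha\beta}(X_\beta(t)-X_\alpha(t))$, extended by zero outside the groups. By Lemma~\ref{lem:ref}(b), these functions have total variation at most $C$, so $|\G\psi_{\alpha,t}|\le C\Delta$. The quantity that decides the outcome is
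$$\zeta=\G(\psi_{0,0}-\psi_{1,0}),$$
the initial speed at which the sampling error brings the fronts together. The function $\psi_{0,0}-\psi_{1,0}$ equals $1$ on $M_1$ and $0$ on $M_3$. Hence $\sqrt N\zeta$ converges in law to a centered, nondegenerate Gaussian.

Given $\ell,\sigma>0$, we call a sample \emph{good} if:
\begin{enumerate}[(G1)]
\item the $\alpha_i$ are distinct and differ from $0$ and $1$, and $0<\Delta\le\min(\ell|\zeta|,N^{-1/3})$;
\item $|\G(\psi_{\alpha,t}-\psi_{\beta,t})-\zeta|\le|\zeta|/20$ whenever $\alpha\in A$, $\beta\in B$ and $t,d_\alpha,d_\beta\le\sigma$;
\item for $r\le r_B$, in each of $A$ and $B$, the $\lambda_N$-mass of the agents of depth at most $r$ differs from $W(r)$ by at most $(|\zeta|+W(r))/10$.
\end{enumerate}

\begin{lemma}\label{lem:good}
For every $\delta>0$ there are $\ell,\sigma>0$ such that, for all large $N$, the sample is good with probability at least $1-\delta$.
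\end{lemma}

\begin{proof}
A class of functions on $\R$ with uniformly bounded supremum and total variation is Donsker for every law~\cite[Example~19.11]{vdV}. We use two consequences. First, $\sqrt N\Delta$ is tight. Second, the supremum of $\sqrt N|\G(\psi-\psi')|$ over pairs in the class with $\|\psi-\psi'\|_{L^2(\lambda)}\le s$ tends to $0$ in probability as $N\to\infty$ and then $s\to0$.

Since $\sqrt N|\zeta|$ has an almost surely positive limit in law, the first fact gives (G1) for large $\ell$. As $(t,d_\alpha)\to0$, dominated convergence shows that $\psi_{\alpha,t}$ tends in $L^2(\lambda)$ to $\psi_{0,0}$ for $\alpha\in A$, and to $\psi_{1,0}$ for $\alpha\in B$. For small $\sigma$, the second fact thus gives (G2), and also (G3) for $r\le\sigma$. For $r>\sigma$, (G3) follows from $\Delta\le N^{-1/3}$ when $N$ is large.
\end{proof}

From now on the argument is deterministic. We fix $\ell$ and $\sigma$, take $N$ large in terms of $\lambda,\ell,\sigma$, and consider a good sample and any Krasovskii solution $(y_i)$ starting from it. We identify $i$ with $\alpha_i$, and masses refer to $\lambda_N$. Each group has mass within $T$ of its $\lambda$-mass.

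For $i\in A\cup B$, let
$$p_i(t)=\int s_{ij}|y_j-y_i|\,d\lambda_N(j),$$
with the integral taken over the other of these two groups. For $j\in B$, define in the same way the pull $p_j'$ exerted by $S\cup M_3$. Up to time $\sqrt\eps$, every agent is within $O(t+T)$ of its nominal position, so
\be\label{eq:crude}
\begin{aligned}
\dot y_i&=u_i+O(t+\eps)&&\text{for }i\notin B,\\
\dot y_i&=2+p_i+O(t+T)&&\text{for }i\in A,\\
\dot y_j&=2-p_j+p_j'+O(t+T)&&\text{for }j\in B.
\end{aligned}
\ee
Each pull is at most the mass of the pulling agents, and at least $1-O(t+T)$ times the mass of those in contact. The groups $B$ and $M_3$ start at distance at least $1+19T$ and approach at speed at most $8$ until they interact. So they do not interact on $[0,2T]$.

Set $P_i(t)=\int_0^tp_i$, with $P_i=0$ outside $A\cup B$, and $\bar P=\int P_i\,d\lambda_N(i)$. Let $e_i=y_i-X_i$.

\begin{lemma}[Stability]\label{lem:stab}
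For $t\le2T$, every agent satisfies $|e_i|\le C(P_i+\bar P+\Delta t)$. Moreover, for $i\in A$ and $j\in B$,
$$|e_i-e_j-\zeta t-P_i-P_j|\le\tfrac1{10}\big(|\zeta|t+d_i+d_j+g\big)+C\eps\big(P_i+P_j+\bar P\big).$$
\end{lemma}

\begin{proof}
Subtracting the equations of $y_i$ and $X_i$ gives
\be\label{eq:e}
e_i(t)=\pm P_i(t)+\int_0^t\G\psi_{i,s}\,ds+c_i(t),
\ee
with sign $+$ on $A$ and $-$ on $B$. Here $c_i$ is the integral of $s_{ij}(y_j-y_i)-k_{ij}(X_j-X_i)$ in time and in $\lambda_N(j)$, with the pairs between $A$ and $B$ left out. Put
$$E_i=\max_{[0,t]}|e_i|,\quad\bar E=\int E_i\,d\lambda_N,\quad E_S=\max_{i\in S}E_i,\quad\vartheta=\min(\eps,\,t/\eps+\Delta),$$
and note that $t\le\vartheta$.

A pair with linear interaction contributes at most $t(E_i+E_j)$ to the time integral. By Lemma~\ref{lem:cross}, a pair between $B$ and $S$ contributes at most $(t+\frac13)(E_i+E_j)$. The term $\frac13$ is needed only if the initial distance of the pair is within $Ct$ of $1$, since otherwise the pair reaches the threshold in neither motion. For a given $i\in B$, the agents $j\in S$ concerned have mass at most $C\vartheta$, by Lemma~\ref{lem:ref}(c). Therefore, on $[0,t]$,
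$$|c_i|\le C\eps E_i+C\bar E\quad(i\in S),\qquad|c_i|\le C\vartheta(E_i+\bar E+E_S)\quad(i\notin S).$$
Inserting these bounds in~\eqref{eq:e}, we first get $E_S\le C(\Delta t+\bar E)$, and then $E_i\le C(P_i+\Delta t+\eps\bar E)$ for $i\notin S$. We integrate in $i$ and use $\lambda_N(S)\le2\eps$ to obtain $\bar E\le C(\bar P+\Delta t)$. This proves the first claim, and it shows that
$$|c_i|\le C\vartheta(P_i+\bar P+\Delta t)\qquad(i\notin S).$$

For the second claim, it remains to bound
$$R=\Big|\int_0^t\G(\psi_{i,s}-\psi_{j,s})\,ds-\zeta t\Big|+C\vartheta\Delta t.$$
Choose $\sigma'\in(0,\min(\sigma,T)]$, independent of $N$, so that $C\vartheta\ell\le1/20$ for $t\le\sigma'$ and large $N$. If $t,d_i,d_j\le\sigma'$, then $R\le|\zeta|t/10$ by (G1) and (G2). Otherwise $R\le C\Delta\le CN^{-1/3}$, whereas
$$d_i+d_j+g(t)\ge\min\Big(\sigma',\min_{[\sigma',2T]}g\Big)>0$$
by Lemma~\ref{lem:ref}(d). In both cases $R$ has the required bound for large $N$.
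\end{proof}

For $i\in A$ and $j\in B$, define the \emph{overlap}
\be\label{eq:o}
o_{ij}=1-(y_j-y_i)=e_i-e_j-g-(a-X_i)-(X_j-b),
\ee
which is positive exactly when $i$ and $j$ are in contact. By Lemma~\ref{lem:ref}(b), the sum $(a-X_i)+(X_j-b)$ lies between $\frac12(d_i+d_j)$ and $2(d_i+d_j)$.

\subsection*{The Case $\zeta>0$: Avalanche and Consensus}

Write $\varrho(u)=\min(\kappa u,r_B)$, so that $W(\varrho(u))=V(\kappa u)$. The point of the next lemma is that its bounds do not depend on $N$.

\begin{lemma}[Avalanche]\label{lem:aval}
Let $\zeta>0$. For $t\in(0,T]$, we have $o_{ij}(t)\ge h(t)/20$ whenever $d_i,d_j\le\varrho(h(t))$. At time $T$, every agent of $A$ is in contact with every agent of $B$.
\end{lemma}

\begin{proof}
For $i\in A\cup B$, let $n_i(t)$ be the mass of the agents of the opposite group in contact with $i$. Let $r(t)$ be the supremum of the $r\in[0,r_B]$ such that $o_{ij}(t)>0$ whenever $d_i,d_j\le r$. Define
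$$w(t)=W(r(t)),\qquad H(t)=\int_0^t(\zeta+w),\qquad Q_i(t)=\int_0^t(\zeta+n_i).$$
The proof has three steps.
\begin{enumerate}[i)]
\item \emph{A lower bound on the overlaps.} If $o_{ij}\ge0$, then by order preservation any two opposite agents of depth less than $\min(d_i,d_j)$ are in contact. Hence $\min(d_i,d_j)\le r(t)$. So every interacting pair contains an agent of depth at most $r(t)$, and by (G3) these agents have mass at most $C(\zeta+w)$. It follows that $\bar P\le CH$.

Let $[0,t_*]$ be the maximal subinterval of $[0,T]$ on which $h\le2H$. Since $H\ge\zeta t$ and $h=o(t)$, we have $t_*>0$. On this interval $g\le2TH$, by Lemma~\ref{lem:ref}(d). Also $P_i\ge(1-O(T))\int_0^tn_i$. Lemma~\ref{lem:stab} and~\eqref{eq:o} now give, for small $\eps$,
\be\label{eq:lower}
o_{ij}\ge\tfrac13(Q_i+Q_j)-3(d_i+d_j)-\kappa H\qquad\text{on }[0,t_*].
\ee

\item \emph{Induction on scales.} The function $H$ is strictly increasing. We claim that for each $u\in(0,H(t_*)]$, at the time when $H=u$,
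\be\label{eq:claim}
Q_i\ge u/8\qquad\text{for all }i\in A\cup B\text{ with }d_i\le\varrho(u).
\ee
For small $u$ there is no such agent, since the finitely many depths are positive. It thus suffices to pass from $u$ to $2u\le H(t_*)$.

Take $i$ with $d_i\le\varrho(2u)$ and a time at which $u\le H\le2u$. By~\eqref{eq:lower} and~\eqref{eq:claim}, the overlap of $i$ with any opposite agent of depth at most $\varrho(u)$ is at least $u/24-11\kappa u>0$. By (G3) and the concavity of $V$,
$$n_i\ge0.9\,V(\kappa u)-\zeta/10\ge0.45\,V(2\kappa u)-\zeta/10.$$
If $r(t)\le\varrho(2u)$, then $V(2\kappa u)\ge w$. Otherwise $d_i<r(t)$, and the definition of $r(t)$ together with (G3) gives $n_i\ge0.9\,w-\zeta/10$. In both cases $\dot Q_i\ge\dot H/4$. Thus $Q_i$ gains at least $u/4$ while $H$ goes from $u$ to $2u$, which proves~\eqref{eq:claim} for $2u$.

\item \emph{Conclusion.} By~\eqref{eq:lower} and~\eqref{eq:claim}, if $d_i,d_j\le\varrho(H)$ then
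$$o_{ij}\ge H/12-7\kappa H\ge H/20.$$
Hence $r(t)\ge\varrho(H(t))$, and $\dot H\ge V(\kappa H)$. As $H>0$ for $t>0$, integration and~\eqref{eq:h} give $H\ge h$ on $[0,t_*]$. This forces $t_*=T$ and proves the first statement.

At time $T$, all depths are at most $\kappa H$, by~\eqref{eq:K}. So~\eqref{eq:claim} applies to every $j\in B$, and $o_{ij}\ge H/24-7\kappa H>0$ for every $i\in A$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Consensus]\label{lem:cons}
If $\zeta>0$, the solution converges to consensus and satisfies~\eqref{eq:rate} with absolute constants. For each $t>0$ there is $\delta_t\in(0,r_B]$, independent of $N$ and of the sample, such that $o_{ij}(t)\ge\delta_t$ whenever $d_i,d_j\le\delta_t$.
\end{lemma}

\begin{proof}
Let $t_0=\sqrt\eps$. By~\eqref{eq:crude}, on $[0,t_0]$ the agents of $B$ have velocity at least $-3-O(t_0)$, and those of $S\cup M_3$ have velocity $-5+O(t_0)$. The distances between them, initially at most $1+21T$, thus decrease at rate at least $1$. While all of $A$ is in contact with all of $B$, the agents of $B$ have velocity at most $2-5+3+O(t_0)$, and those of $A$ have velocity $2+O(t_0)$. By Lemma~\ref{lem:aval}, the distances between $A$ and $B$ therefore decrease at rate at least $1$ on $[T,t_0]$.

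At time $t_0$ all opinions lie in $[t_0,2-t_0]$, and their average is
$$\bar y=\tfrac1{23}\big(5\cdot\tfrac25+10\cdot\tfrac32+3\cdot2\big)+O(\eps)=1+O(\eps).$$
Let $J$ be the interval of points within $1-t_0/2$ of every opinion at time $t_0$. We have shown that $J$ contains $\bar y$ and all agents of $B$. The convex hull of the opinions never grows, so at any later time an agent in $J$ is in contact with everyone. It then obeys $\dot y=m(\bar y-y)$, and so it stays in $J$.

Thus $B$ stays in contact with everyone. Keeping only the pull of $B$ on the two extreme agents, we see that the diameter $D$ of the opinions satisfies $\dot D\le-\lambda_N(B)D\le-\eps D/2$ for $t\ge t_0$. This gives~\eqref{eq:rate}. The last statement holds with $\delta_t=\varrho(h(\min(t,T)))$, by Lemma~\ref{lem:aval}, because the overlaps increase on $[T,t_0]$ and are at least $t_0/2$ afterwards.
\end{proof}

\subsection*{The Case $\zeta<0$: Two Clusters}

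\begin{lemma}[Splitting]\label{lem:split}
If $\zeta<0$, then all overlaps are negative at all times. The blocks $\mathcal L=A\cup M_1$ and $\mathcal R=B\cup M_2\cup S\cup M_3$ converge to clusters at $1/5+O(\eps)$ and $21/13+O(\eps)$, and~\eqref{eq:rate} holds with absolute constants.
\end{lemma}

\begin{proof}
We follow the solution through three time intervals.
\begin{enumerate}[i)]
\item \emph{The interval $[0,2T]$.} The overlaps are negative at time $0$, and $\bar P=0$ up to the first time at which one of them vanishes. If that time were at most $2T$, then Lemma~\ref{lem:stab} and~\eqref{eq:o} would give at that time
$$o_{ij}\le0.9\,\zeta t-0.9\,g-0.4\,(d_i+d_j)<0$$
for all pairs, a contradiction. So $\bar P(2T)=0$, and $|e_i(2T)|\le C\Delta<T$ for all $i$. By Lemma~\ref{lem:ref}(e), at time $2T$ a part of the stream of mass at least $\eps/3$ is in contact with all of $B$.

\item \emph{The interval $[2T,4T]$.} While the overlaps are negative and $t\le4T$, the distances between $B$ and $S\cup M_3$ decrease at rate at least $6$, by~\eqref{eq:crude}. The contacts just found therefore persist. So the agents of $B$ have velocity at least $2+\eps/3-O(T)$, while those of $A$ have velocity $2+O(T)$, and the overlaps stay negative. At time $4T$, the diameter of $\mathcal R$ is at most $1+21T-24T<1$.

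\item \emph{The interval $[4T,1]$.} Consider the following conditions, which hold at time $4T$: both blocks have diameter less than $1$, and all pairs in $\mathcal L\times\mathcal R$ outside $M_1\times B$ are at distance more than $1$. While they hold and $t\le1$, the total force between the blocks is $O(\eps)$. The blocks have masses $10+O(\eps)$ and $13+O(\eps)$, and their averages remain $1/5+O(\eps)$ and $21/13+O(\eps)$. The pull of $M_1$ on an agent of $B$ is at most $5+O(\eps)$. Hence
\begin{align*}
\dot y&=2-10y+O(\eps)&&\text{on }\mathcal L,\\
\dot y&=21-13y+O(\eps)&&\text{on }\mathcal R\setminus B,\\
\dot y&\ge16-13y-O(\eps)&&\text{on }B.
\end{align*}
Up to $O(\eps)$, it follows that $A$ stays in $[0,1/5]$, that $M_1$ stays below $2/5$, and that $\mathcal R\setminus B$ stays above $3/2$. The diameter $D$ of $\mathcal R$ satisfies $\dot D\le5-13D+O(\eps)$, so it cannot reach $1$. For $i\in A$ and $j\in B$, the distance $z=y_j-y_i$ satisfies
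$$\dot z\ge14-13z-3y_i-O(\eps)\ge13.4-13z-O(\eps),$$
so it cannot decrease to $1$. Thus the conditions hold up to $t=1$. At that time $z>1.03$, since $13.4/13>1.0307$, and $\mathcal L$ has diameter less than $0.01$.
\end{enumerate}
At time $1$ the blocks are therefore more than $1$ apart, and each has diameter less than $1$. From then on they evolve separately, and each contracts to its average at exponential rate at least $9$.
\end{proof}

\subsection*{End of the Proof}

Each sign of $\zeta$ has probability tending to $1/2$. By Lemmas~\ref{lem:good}, \ref{lem:cons} and~\ref{lem:split}, the probabilities of the events in (i) and (ii) both have lower limit at least $1/2-\delta$, for every $\delta>0$. Here we use $21/13-1/5>7/5$ and $10/23>2/5$, and the fact that the constants in~\eqref{eq:rate} do not depend on $\ell$ and $\sigma$. The two events are disjoint, so both probabilities tend to $1/2$.

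Now fix $\ell$ and $\sigma$ from Lemma~\ref{lem:good} with $\delta=1/4$, and fix $t>0$. Let $q(u)$, for $u\in(0,m)$, be the quantile function of the opinions at time $t$, parametrized by mass. Let $u\in[W(\delta_t)/4,W(\delta_t)/2]$. For a good sample and large $N$, order preservation shows that $q(5-u)$ and $q(5+m_1+u)$ are the opinions of agents of $A$ and $B$ of depth at most $\delta_t$. Their distance is at most $1-\delta_t$ if $\zeta>0$, and more than $1$ if $\zeta<0$. The Wasserstein distance $\mathcal W_1$ is the $L^1$ distance between quantile functions. Hence any two good samples with opposite signs of $\zeta$ satisfy
\be\label{eq:far}
\mathcal W_1\big(\mu_t^{N,+},\mu_t^{N,-}\big)\ge\frac{\delta_tW(\delta_t)}{4m}>0
\ee
for all large $N$. Both kinds of sample have probability bounded away from zero. All opinions stay in $[-1,3]$, where $\mathcal W_1$ metrizes weak convergence, so (iii) follows.

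Finally, choose for each large $N$ one good sample of each sign, together with a Krasovskii solution. Since $\Delta\to0$, the initial distributions of both sequences converge to $f\,dx$. By Proposition~\ref{prop:basic}(i), along a common subsequence they converge to two solutions of~\eqref{eq:cont}, and we may assume that the cluster positions converge as well. The two solutions differ at every $t>0$ by~\eqref{eq:far}. The bound~\eqref{eq:rate} passes to the limit, so one of them converges to a single atom and the other to two atoms. This proves (iv) and completes the proof of Theorem~\ref{th:coin}.\qed

\end{document}
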